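# Flat-Spin Recovery of the Swiveling Biplane-Quadrotor with Lagged Rotors: Exponent 2 Generically, 7/4 at a Resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

The swiveling biplane-quadrotor of Raj, Banavar, Abhishek and Kothari produces yaw torque by twisting its wings against each other. This paper bounds the least time in which any controller can stop a flat spin of large angular momentum $h$. We use their two-body attitude model, which has no aerodynamic or rotor drag torque, with bounded rotor forces, first order motor lag and wing inertias $J_{xx}\le J_{yy}<J_{zz}$.

A direct yaw torque would stop the spin in time of order $h$. With the original thrust rule and a pure yaw motion, the least time is of order $h^3$. With arbitrary rotor commands it lies between orders $h^{7/4}$ and $h^2$, and it depends on the arithmetic of $\rho=\sqrt{(J_{zz}-J_{xx})/J_{yy}}$. It is $h^{2-o(1)}$ when $\rho$ is irrational or a ratio of odd integers, and of order exactly $h^{7/4}$ when $\rho=1/2$. If rotor drag torque bounded by $\kappa$ is added, recovery still takes at least $(1-o(1))h/\kappa$, so the swivel gives no gain to leading order.

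## 1. Introduction

Quadrotor tailsitters are weak about their thrust axis. Raj et al. [1] addressed this by mounting the two wings of a biplane-quadrotor on a free bearing. They report that a tilt of 15 degrees gives four times the maximum yaw torque of the rigid design. They also prove almost-global attitude tracking for a nominal model with constant inertia and unbounded inputs. The domain of convergence of that result is as large as continuous feedback allows, so what remains to improve is the time of convergence. The nominal model suggests that a spin can be stopped in time proportional to its angular momentum, by holding the wings at a fixed angle.

Linear time is also the classical answer for a rigid body. Athans, Falb and Lacoss [2] showed that a torque bounded in norm by $\kappa$ removes momentum $h$ in least time $h/\kappa$. Bombrun and Pomet [3] developed averaging for fast oscillating control systems, with inputs that may vary as fast as the oscillation. Rand, Kinsey and Mingori [4] studied resonance capture, which can stall the despin of a dual-spin spacecraft. Parkala and Kandath [5] recently reported that motor bandwidth limits the control authority of a spinning quadrotor. We know of no earlier bound on the recovery time of the swiveling vehicle.

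Three established ideas are used below. Truncating a formal series at an optimal order comes from effective stability theory, as in Giorgilli et al. [6]. Finding periodic orbits by shooting between fixed points of a time reversal is standard for reversible systems [7]. That a frequency mixed with its double can produce a nonzero mean is familiar from ratchets [8]. The estimates needed here are proved in full.

### 1.1 Motivation

In a fast spin the centrifugal moment acts on the bearing as a torsional spring, with stiffness of order $h^2$. Bounded rotors can hold a deflection of order $h^{-2}$ only. They can excite a larger oscillation, but the yaw torque is odd in the swivel angle and cancels over a cycle. Varying the thrust in phase with the oscillation prevents this cancellation. Motor lag limits that variation to order $1/h$.

This suggests recovery times of order $h^3$ and $h^2$. It ignores nutation, however, which a controller can also excite. We show that nutation does not change the exponent 2 for almost every inertia, and that it does change it at the 1:2 resonance.

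### 1.2 Contribution

Under the assumptions of Sec. 2, the least recovery time behaves as follows for large $h$, up to constant factors.

| Inputs | Inertia | Least recovery time |
|---|---|---|
| Thrust rule of [1], pure yaw | any | $h^3$ |
| Arbitrary | any | between $h^{7/4}$ and $h^2$ |
| Arbitrary | $\rho$ irrational or a ratio of odd integers | $h^{2-o(1)}$ |
| Arbitrary | values tabulated in [1] | between $h^2/\log h$ and $h^2$ |
| Arbitrary | $\rho=1/2$ | $h^{7/4}$ |

The lower bounds for arbitrary inputs restrict neither the attitude nor the swivel angle. They hold on open sets of initial states, so an almost-global controller cannot avoid them. The upper bounds are attained by open-loop maneuvers that respect any prescribed swivel limit.

Sec. 2 states the model and the recovery problem. Sec. 3 proves the lower bounds, and Sec. 4 constructs the maneuvers. Sec. 5 discusses the range of validity.

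## 2. Vehicle Spin Dynamics

### 2.1 Dynamics

Put $A=2J_{xx}$, $B=2J_{yy}$, $C=2J_{zz}$ and $\Delta=C-B$. We assume
$$0<A\le B<C\le A+B .$$
The last inequality holds for every physical body. The others hold for the vehicle of [1]. For the half swivel angle $\delta$, define
$$J_y=B+\Delta\sin^2\delta,\qquad J_z=C-\Delta\sin^2\delta,\qquad \alpha(\delta)=\frac1A-\frac1{J_z},\qquad \beta(\delta)=\frac1{J_y}-\frac1{J_z},$$
$$\Gamma(y,z,\delta)=\Delta\sin\delta\cos\delta\Big(\frac{z^2}{J_z^2}-\frac{y^2}{J_y^2}\Big),\qquad U(\delta)=\frac1{2J_z}-\frac1{2C}.$$
Note that $\Gamma(0,z,\delta)=z^2U'(\delta)$. In terms of the angular momentum $H=\operatorname{diag}(A,J_y,J_z)\,\omega$, equations (10) and (11) of [1] read
$$
\begin{aligned}
\dot H_x&=-\beta H_yH_z+u_1, &\qquad \dot H_z&=(\beta-\alpha)H_xH_y-u_3\sin\delta,\\
\dot H_y&=\alpha H_xH_z+u_2\cos\delta, &\qquad A\ddot\delta&=-\Gamma(H_y,H_z,\delta)+u_4 .
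\end{aligned}\tag{1}
$$
In the notation of [1], $u=(2\tau_m,\,2lT_\Delta,\,2lT_m,\,2\tau_\Delta)$. This is an invertible linear function of the vector $F$ of the four rotor forces.

As in the simulation model of [1], the motors have a first order lag:
$$t_m\dot F=F^c-F,\qquad F^c(t),\ F(0)\in[0,F_{\max}]^4 .$$
An input $u$ is *admissible* if it arises from a measurable command $F^c$. In hover the four forces are equal and lie strictly between $0$ and $F_{\max}$. The hover input is $u^0=(0,0,\bar u,0)$ with $\bar u>0$.

Only two properties of the motors are used. There are constants $\mu,\bar\mu>0$ such that:

- **(M1)** Every admissible input satisfies $|u|+|\dot u|\le\bar\mu$ almost everywhere.
- **(M2)** Every $C^1$ input with $|u-u^0|+|\dot u|\le\mu$ is admissible.

For (M2), take $F^c=F+t_m\dot F$.

### 2.2 Recovery problem

The *flat spin* $S(h)$ is the state $H=(0,0,h)$, $\delta=\dot\delta=0$, $u=u^0$. Let $T^*(h)$ be the infimum of the times in which an admissible input steers $S(h)$ to $S(0)$.

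Let $T_{\rm yaw}(h)$ be the same infimum under the restrictions
$$u_1=u_2=0,\qquad u_3=\bar u/\cos\delta. \tag{2}$$
The second is the thrust rule $T_m=T_0/\cos\delta$ of [1]. The first says that a pure yaw error is answered by a pure yaw motion. The controller of [1] does this when its weight matrix is diagonal.

Throughout, $c$ and $K$ are positive constants that may change from line to line. They do not depend on the initial momentum or on the input.

**Remark 1.** Prescribing the final attitude changes $T^*$ by a bounded amount. From rest, slow rotations about the body $X$ and $Y$ axes with $\delta\equiv0$ are admissible, and three such rotations reach any attitude.

### 2.3 Scaled variables

Where $H_z>0$, put
$$h=|H|,\qquad (x,y,z)=H/h,\qquad v=A\dot\delta/h,\qquad \xi=(x,y,\delta,v),$$
so that $z=\sqrt{1-x^2-y^2}$. By (1) and (M1),
$$\dot\xi=hX(\xi)+O(1/h),\qquad X=\big(-\beta yz,\ \alpha xz,\ v/A,\ -\Gamma(y,z,\delta)\big), \tag{3}$$
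uniformly on compact sets. The field $X$ commutes with the reflections $(x,y)\mapsto-(x,y)$ and $(\delta,v)\mapsto-(\delta,v)$. It has the first integral
$$E=\tfrac12W+U(\delta),\qquad W=\alpha x^2+\beta y^2+v^2/A .$$
Direct differentiation along (1) gives the exact identities
$$\dot h=\sum_{j=1}^4u_jg_j(\xi),\qquad \dot E=\frac1h\sum_{j=1}^4u_je_j(\xi), \tag{4}$$
where
$$
\begin{aligned}
(g_1,\dots,g_4)&=(x,\ y\cos\delta,\ -z\sin\delta,\ 0),\\
(e_1,\dots,e_4)&=\big((\alpha-W)x,\ (\beta-W)y\cos\delta,\ Wz\sin\delta,\ v/A\big).
\end{aligned}
$$
All eight functions are odd in $\xi$. The lower bounds rest on this fact.

Write $\alpha_0=\alpha(0)$ and $\beta_0=\beta(0)$, and set
$$\nu=\sqrt{\alpha_0\beta_0},\qquad \sigma=\frac1C\sqrt{\frac\Delta A},\qquad \zeta_1=\sqrt{\beta_0}\,y-i\sqrt{\alpha_0}\,x,\qquad \zeta_2=\delta-\frac{iv}{A\sigma}.$$
The linear part $L$ of $X$ is $\dot\zeta_1=i\nu\zeta_1$, $\dot\zeta_2=i\sigma\zeta_2$. These are the nutation and swivel modes. Their frequency ratio is
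$$\rho=\nu/\sigma=\sqrt{(C-A)/B}\in(0,1].$$
We use the norm $|\xi|=\max(|\zeta_1|,|\zeta_2|)$. Fix $\bar r\in(0,1)$ so that on $|\xi|\le\bar r$ the Taylor series of the functions above converge and $c|\xi|^2\le E\le K|\xi|^2$.

## 3. Lower Bounds

We first treat the restricted inputs (2), and then arbitrary rotor commands. The last subsection adds rotor drag torque.

### 3.1 The original thrust rule

**Theorem 1.** *For large $h_0$, $T_{\rm yaw}(h_0)\ge ch_0^3$. For every $h_0>0$, $T_{\rm yaw}(h_0)\le K(1+h_0^3)$.*

*Proof.* Under (2) we have $x=y=0$ and $\dot H_z=-\bar u\tan\delta$. Since $u_3\le\bar\mu$, also $|\delta|\le\delta_1$ for a constant $\delta_1<\pi/2$.

Fix $\delta_2\in(\delta_1,\pi/2)$. In the $(\delta,v)$ plane let $\mathcal D=\{|\delta|\le\delta_2,\ E\le U(\delta_2)\}$. The flow $\Phi_s$ of $X$ is periodic on $\mathcal D$. Its period $\mathcal T(\xi)$ is smooth, including at the nondegenerate center, and half a period maps $\xi$ to $-\xi$. Hence the smooth function
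$$G(\xi)=-\frac12\int_0^{\mathcal T(\xi)/2}\tan\big(\delta(\Phi_s\xi)\big)\,ds$$
satisfies $XG=\tan\delta$.

Consider a recovery, and let $t_1$ be the first time at which $|h-h_0|=h_0/2$. Suppose $\xi$ reaches $\partial\mathcal D$ by that time. By (3), in the time $ds=h\,dt$ it then follows the boundary orbit for a full period with error $O(h_0^{-2})$. This takes real time $O(1/h_0)$ and forces $|\delta|>\delta_1$, a contradiction. So $\xi\in\mathcal D$ on $[0,t_1]$, and there
$$\frac d{dt}\Big(h+\frac{\bar uG}{h}\Big)=O(h_0^{-2}).$$
It follows that $h_0/2\le K(h_0^{-1}+t_1h_0^{-2})$, which is the lower bound.

For the upper bound, fix a smooth step $\phi$ that rises from $0$ to $1$ on $[0,1]$ and is constant outside this interval. Let $\eta>0$ be small. Raise $\delta$ to a value $\delta_*$ along $\delta_*\phi$, hold it for a time $h_0(1+h_0^2)/(\eta\bar u)$, and lower it in the same way.

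For $\delta_*=\eta/(1+h_0^2)$ we have $\int\bar u\tan\delta\,dt\ge h_0$. Reduce $\delta_*$ until equality holds. Then $H_z$ decreases from $h_0$ to $0$. The inputs $u_3-\bar u$ and $u_4=A\ddot\delta+H_z^2U'(\delta)$ are $O(\eta)$, as are their derivatives. By (M2) they are admissible for small $\eta$. ∎

**Remark 2.** The lower bound does not use the motor lag. In the excluded case $J_{yy}=J_{zz}$ we have $U\equiv0$. The same maneuver then works with $\delta_*$ of order one, and the recovery time is linear.

### 3.2 Arbitrary rotor commands

The plan is to write the functions in (4) approximately as derivatives along $X$, and to integrate by parts in time. Let $P_j,G_j$ be polynomials that vanish at $0$ and have bounded gradients on the ball under consideration. Define
$$\tilde E=E-\frac1{h^2}\sum_ju_jP_j,\qquad \tilde h=h-\frac1h\sum_ju_jG_j .$$
By (3), (4) and (M1), for $h\ge1$,
$$
\begin{aligned}
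\dot{\tilde E}&=\frac1h\sum_ju_j(e_j-XP_j)+O\big(|\xi|h^{-2}+h^{-3}\big),\\
\dot{\tilde h}&=\sum_ju_j(g_j-XG_j)+O\big(|\xi|h^{-1}+h^{-2}\big).
\end{aligned}\tag{5}
$$
The lag enters here, through the bound on $\dot u$.

**Lemma 1.** *For each $K_0$ there is $c>0$ such that the following holds for all large $h_0$ and all $r\in[1/h_0,\bar r]$. Suppose that on $|\xi|\le r$ the gradients of $P_j,G_j$ are bounded by $K_0$, and*
$$|e_j-XP_j|\le \frac{K_0r}{h_0},\qquad |g_j-XG_j|\le\frac{K_0}{rh_0}. \tag{6}$$
*Then every admissible trajectory with $h(0)=h_0$ and $|\xi(0)|\le cr$ has $h(t)>h_0/2$ for $0\le t\le crh_0^2$.*

*Proof.* Consider times $t\le crh_0^2$, up to the first moment at which $|\xi|=r$ or $|h-h_0|=h_0/2$. By (5) and (6),
$$|\dot{\tilde E}|\le Krh_0^{-2},\qquad |\dot{\tilde h}|\le K/(rh_0),$$
with $K$ independent of $c$. Also $|\tilde E-E|\le Krh_0^{-2}\le Kr^2/h_0$ and $|\tilde h-h|\le K$. Integration gives
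$$|\xi(t)|^2\le Kr^2\,(c^2+c+1/h_0),\qquad |h(t)-h_0|\le K(1+ch_0).$$
For small $c$ and large $h_0$, these give $|\xi|\le r/2$ and $|h-h_0|\le h_0/4$. Neither exit can therefore occur. ∎

The next lemma supplies the polynomials. Call $\rho$ *$\tau$-Diophantine*, where $\tau\ge0$, if
$$|n_1\rho+n_2|\ge c\,(|n_1|+|n_2|)^{-\tau}\quad\text{for all integers }n_1,n_2\text{ with }n_1+n_2\text{ odd}.$$

**Lemma 2.** *Let $g$ be odd and real analytic near $\xi=0$, and let $N\ge1$.*

*(i) Suppose $n_1\rho+n_2\ne0$ whenever $n_1+n_2$ is odd and $|n_1|+|n_2|\le2N-1$. Then there is an odd real polynomial $G$ with $g-XG=O(|\xi|^{2N+1})$.*

*(ii) Suppose $\rho$ is $\tau$-Diophantine. On every ball $|\xi|\le r$ with $r\le cN^{-(\tau+1)/2}$, this polynomial satisfies $|\nabla G|\le K$ and $|g-XG|\le Kr\,4^{-N}$. Here $c$ and $K$ do not depend on $N$.*

*Proof.* Since $g$ and $X$ are odd, we can write $g=\sum_{k\ge0}g^{(k)}$ and $X=L+\sum_{k\ge1}Y_k$. Here $g^{(k)}$ and the coefficients of $Y_k$ are homogeneous of degree $2k+1$.

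The monomial $\zeta_1^{a_1}\bar\zeta_1^{b_1}\zeta_2^{a_2}\bar\zeta_2^{b_2}$ is an eigenfunction of $L$ with eigenvalue $i\sigma(n_1\rho+n_2)$, where $n_i=a_i-b_i$. In degree $2k+1$, the sum $n_1+n_2$ is odd and $|n_1|+|n_2|\le2k+1$. So $L$ is invertible in these degrees for $k<N$.

Define recursively
$$q^{(k)}=g^{(k)}-\sum_{j=1}^kY_jG^{(k-j)},\qquad G^{(k)}=\begin{cases}L^{-1}q^{(k)},&k<N,\\0,&k\ge N.\end{cases}\tag{7}$$
Then $G=\sum_kG^{(k)}$ is real and $g-XG=\sum_{k\ge N}q^{(k)}$. This proves (i).

For (ii), let $\|\cdot\|$ be the sum of the moduli of the coefficients in $\zeta,\bar\zeta$. By analyticity and the Diophantine condition, there is $M\ge1$ such that
$$\|g^{(k)}\|\le M^{k+1},\qquad \|Y_jP\|\le M^j(\deg P)\|P\|,\qquad \|L^{-1}\|\le M(k+1)^\tau\ \text{ in degree }2k+1 .$$
Put $D=5M^2N^{\tau+1}$. We claim that $\|G^{(k)}\|\le M^2D^k$. This holds for $k=0$. If it holds below $k$, then, since $\deg G\le2N$,
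$$\|q^{(k)}\|\le M^{k+1}+2NM^2\sum_{j=1}^kM^jD^{k-j}\le5NM^3D^{k-1}.$$
For $k<N$, multiplying by $MN^\tau$ proves the claim. For $k\ge N$ the claim is trivial, and the same estimate gives $\|q^{(k)}\|\le MD^k$.

If $Dr^2\le1/4$, then on $|\xi|\le r$,
$$|\nabla G|\le K\sum_k(2k+1)4^{-k},\qquad |g-XG|\le Mr\sum_{k\ge N}4^{-k}. \qquad ∎$$

**Theorem 2.** *Let $r(h)$ be any one of the following functions.*

1. *$h^{-1/4}$, for any $\rho$.*
2. *$h^{-1/(p+q-1)}$, if $\rho=p/q$ in lowest terms and $p+q\ge5$ is odd.*
3. *$h^{-1/(2N)}$ for any fixed integer $N\ge1$, if $\rho$ is irrational or a ratio of odd integers.*
4. *$(\log h)^{-(\tau+1)/2}$, if $\rho$ is $\tau$-Diophantine.*

*There is $c>0$ such that, for large $h_0$, every admissible trajectory with $h(0)=h_0$ and $|\xi(0)|\le c\,r(h_0)$ has $|H(t)|>h_0/2$ for $t\le c\,r(h_0)h_0^2$. In particular,*
$$T^*(h_0)\ge c\,r(h_0)\,h_0^2 .$$

*Proof.* We verify (6) in each case.

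If the hypothesis of Lemma 2(i) holds for $N$, take $r=h_0^{-1/(2N)}$. All remainders are then $O(r^{2N+1})=O(r/h_0)$, which gives (6). This covers case 3. It covers case 2 with $2N=p+q-1$. With $N=2$ it covers case 1 for $\rho\neq1/2$, because $\rho\le1$.

In case 4, apply Lemma 2(ii) with $N=\lceil\log h_0\rceil$, so that $4^{-N}\le1/h_0$.

It remains to treat $\rho=1/2$ with $r=h_0^{-1/4}$. Here (6) requires remainders $O(|\xi|^3)$ for the $g_j$ and $O(|\xi|^5)$ for the $e_j$. Lemma 2(i) with $N=1$ handles the $g_j$. The $e_j$ are handled as follows.

- The functions $e_1,e_2$ are odd in $(x,y)$, and (7) preserves this parity. Only monomials with $n_1$ odd occur. For these $n_1/2+n_2\ne0$, so (7) can be solved to any order.
- The function $e_3$ has no linear part, and its cubic part is $\delta(|\zeta_1|^2+v^2/A)$. All its monomials have $n_1=0$ and $n_2$ odd. So this cubic equals $LP_3$ for a cubic $P_3$, and $e_3-XP_3=O(|\xi|^5)$.
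- Finally, $e_4=X\delta$ exactly.

Lemma 1 now applies. ∎

**Remark 3.** The inertias tabulated in [1] give $\rho^2=291/340$. Thus $\rho$ is a quadratic irrational, and it is 1-Diophantine by Liouville's inequality. For these values $T^*(h)\ge ch^2/\log h$. Almost every $\rho$ is $\tau$-Diophantine for each $\tau>1$. Planar wings, with $C=A+B$, have $\rho=1$ and $\tau=0$.

### 3.3 Rotor drag torque

Rotor drag acts along the thrust axis of each wing. It adds to $\dot H$ a moment of the form $(0,\ \kappa_1\sin\delta,\ \kappa_2\cos\delta)$. We let $\kappa_1,\kappa_2$ be arbitrary measurable inputs with $|\kappa_i|\le\kappa$, which can only help the controller. A rigid vehicle with yaw torque $\kappa$ stops in time $h_0/\kappa$.

**Proposition 1.** *Fix $\kappa>0$. With this moment added, every recovery from $S(h_0)$ takes time at least $(1-o(1))h_0/\kappa$ as $h_0\to\infty$.*

*Proof.* The moment adds $\kappa_H=\kappa_1y\sin\delta+\kappa_2z\cos\delta$ to $\dot h$, and $|\kappa_H|\le\kappa$. It adds $(\kappa_1\beta y\sin\delta-W\kappa_H)/h=O(|\xi|^2/h)$ to $\dot E$. Equation (3) is unchanged.

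Take $P_j,G_j$ from Lemma 2(i) with $N=1$. Fix $a\in(0,1)$, and consider times $t\le h_0/\kappa$ for as long as $ah_0\le h\le2h_0$ and $|\xi|\le\bar r$. The quantity $Z=\tilde E+h_0^{-2}$ is comparable to $|\xi|^2+h_0^{-2}$. By (5) with the added term, $|\dot Z|\le KZ/h_0$. Gronwall's inequality gives $|\xi|=O(1/h_0)$.

Hence $\dot{\tilde h}=\kappa_H+O(h_0^{-2})$, and $|h-h_0|\le\kappa t+O(1/h_0)$. So $h$ cannot leave $[ah_0,2h_0]$ before time $(1-a)h_0/\kappa-O(1/h_0)$. Since $a$ is arbitrary, the claim follows. ∎

## 4. Recovery Maneuvers

The maneuvers are designed in two stages. We first find families of small oscillations that nearly solve (1) under the constant input $u^0$. We then move slowly along a family and compute the inputs that make the motion exact.

### 4.1 Reference oscillations

Let $w=(x,y,z,d)$ be a $2\pi$-periodic function of a phase $\theta$. Primes on its components denote $\theta$-derivatives, and $\langle\cdot\rangle$ is the mean over $\theta$.

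Substitute $H=\lambda(x,y,z)$, $\delta=d$, $\dot\theta=\lambda\Omega$ and $u=u^0$ into (1), with $\lambda$ and $\Omega$ constant. With $\varepsilon=\bar u/\lambda^2$, the residuals are $\lambda^2R_i$, where
$$
\begin{aligned}
R_1&=\Omega x'+\beta(d)yz, &\qquad R_3&=\Omega z'-(\beta(d)-\alpha(d))xy+\varepsilon\sin d,\\
R_2&=\Omega y'-\alpha(d)xz, &\qquad R_4&=A\Omega^2d''+\Gamma(y,z,d).
\end{aligned}
$$

For $\chi\in\{0,1\}$, a *family of type $\chi$* consists of a frequency $\Omega(r)>0$ and a profile $w=w_0(\theta,r)+\varepsilon w_1(\theta,r)$. They are smooth for $r$ near $0$ and satisfy
$$w_0(\theta,0)=(0,0,1,0),\qquad w_1(\theta,0)=0,\qquad x_0^2+y_0^2+z_0^2=1,$$
$$R_1,R_2,R_4=O(\chi\varepsilon r^4)+O(\varepsilon^2),\qquad R_3=O(\chi\varepsilon r^3)+O(\varepsilon^2). \tag{8}$$
In (8), each $O$-term is the displayed monomial times a smooth function of $(\theta,r,\varepsilon)$.

**Lemma 3 (Flapping).** *There is a family of type $0$ with $x=y=0$, $z_0=1$, $d_0(0,r)=r$ and $\langle\sin d_0\rangle=0$.*

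*Proof.* Take the oscillation of $A\ddot d=-U'(d)$ that starts from rest at $d=r$. Let $\Omega(r)$ be its frequency and $d_0$ its profile. Then $\Omega(0)=\sigma$, the function $d_0$ is even, and $d_0(\theta+\pi)=-d_0(\theta)$.

Put $z_1=-\Omega^{-1}\int_0^\theta\sin d_0$. It also changes sign under $\theta\mapsto\theta+\pi$, and it cancels the term of order $\varepsilon$ in $R_3$. The corresponding term in $R_4$ vanishes if
$$A\Omega^2d_1''+U''(d_0)\,d_1=-2z_1U'(d_0).$$
The coefficients and the right side are $\pi$-periodic. At $r=0$ the operator is $A\sigma^2(\partial_\theta^2+1)$, which is invertible on $\pi$-periodic functions. So for small $r$ there is a solution $d_1$, smooth in $r$ and zero at $r=0$. ∎

At the resonance there is a second family, on which the yaw torque has a nonzero mean.

**Lemma 4 (Resonant wobble).** *If $\rho=1/2$, there is a family of type $1$ with $\langle z_0\sin d_0\rangle=\gamma r^3+O(r^5)$, where $\gamma>0$.*

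*Proof.* We find periodic orbits of $X$, compute the mean, and then construct $w_1$.

*Step 1: periodic orbits.* Put $\ell=\sqrt{\beta_0/\alpha_0}$. Since $A\le B$, we have $\ell\le1$. Write $\Gamma=A\sigma^2Q\delta$. Up to terms of order four,
$$Q=1+\Big(\frac{2\Delta}C-\frac23\Big)\delta^2-x^2-\Big(1+\frac{C^2}{B^2}\Big)y^2,\qquad \frac\alpha{\alpha_0}=1-k_1\delta^2,\qquad\frac\beta{\beta_0}=1-k_2\delta^2,$$
where $k_1=\Delta/(C^2\alpha_0)>0$ and $k_2=C/B+B/C>2$.

Follow the orbit of $X$ from $\xi=(0,a,b,0)$, with time $s$. Since $\sigma=2\nu$, up to cubic terms in $(a,b)$,
$$x=-\ell a\sin\nu s,\qquad y=a\cos\nu s,\qquad\delta=b\cos2\nu s. \tag{9}$$
The arguments $\vartheta_1,\vartheta_2$ of $\zeta_1,\zeta_2$ satisfy
$$\frac{d\vartheta_1}{ds}=\nu z\Big(\frac\beta{\beta_0}\cos^2\vartheta_1+\frac\alpha{\alpha_0}\sin^2\vartheta_1\Big),\qquad \frac{d\vartheta_2}{ds}=\sigma\big(1+(Q-1)\cos^2\vartheta_2\big).$$
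With initial values $0$, these equations define analytic functions of $(s,a,b)$, also where $ab=0$. They are even in $a$ and in $b$.

Let $s_1$ and $s_2$ be the times near $\pi/\nu$ at which $\vartheta_1=\pi$ and $\vartheta_2=2\pi$, respectively. Both are analytic in $(a^2,b^2)$. Insert (9), and use
$$\langle\cos^22\theta\cos^2\theta\rangle=\langle\cos^22\theta\sin^2\theta\rangle=\tfrac14,\qquad\langle\cos^42\theta\rangle=\tfrac38 .$$
Up to terms of order four, this gives
$$
\begin{aligned}
\nu s_1/\pi&=1+\tfrac14(1+\ell^2)a^2+\tfrac14(k_1+k_2)b^2,\\
\nu s_2/\pi&=1+\tfrac14\big(1+\ell^2+C^2/B^2\big)a^2+\tfrac14\big(1-3\Delta/C\big)b^2 .
\end{aligned}
$$
To leading order, the equation $s_1=s_2$ is therefore
$$\frac{C^2}{B^2}\,a^2=\Big(k_1+k_2+\frac{3\Delta}C-1\Big)b^2 .$$
Both coefficients are positive. The implicit function theorem in $(a^2,b^2)$ gives an analytic branch of exact solutions $a=r$, $b=b_0r+O(r^3)$, with $b_0>0$.

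On this branch $x=v=0$ both at $s=0$ and at $s=s_1$. The map $(x,y,\delta,v)\mapsto(-x,y,\delta,-v)$ reverses $X$, so the orbit has period $2s_1$. Put $\Omega=\pi/s_1=\nu+O(r^2)$, and let $w_0$ be this orbit as a function of $\theta=\Omega s$. Then all $R_i$ vanish at $\varepsilon=0$.

*Step 2: the mean.* Averaging $R_4=0$ gives $\langle Qd_0\rangle=0$. Moreover,
$$z_0\sin d_0-Qd_0=d_0\Big[\tfrac12x_0^2+\Big(\tfrac12+\frac{C^2}{B^2}\Big)y_0^2+\Big(\tfrac12-\frac{2\Delta}C\Big)d_0^2\Big]+O(r^5).$$
We have $\langle\cos2\theta\cos^2\theta\rangle=\frac14$, $\langle\cos2\theta\sin^2\theta\rangle=-\frac14$ and $\langle\cos^32\theta\rangle=0$. With (9), this yields
$$\gamma=\frac{b_0}8\Big(1-\ell^2+\frac{2C^2}{B^2}\Big)>0 .$$

*Step 3: the correction.* With $b_1=b_0/(4\nu)$, put
$$
\begin{aligned}
x_1&=-\ell b_1r^2\cos2\theta\cos\theta, &\qquad z_1&=-2b_1r\sin2\theta,\\
y_1&=-b_1r^2\cos2\theta\sin\theta, &\qquad d_1&=-\tfrac23b_0b_1r^2\sin4\theta .
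\end{aligned}
$$
Up to $O(r^4)$, the coefficients of $\varepsilon$ in $R_1$, $R_2$ and $R_4$ are
$$\nu x_1'+\beta_0(y_1+y_0z_1),\qquad \nu y_1'-\alpha_0(x_1+x_0z_1),\qquad A\nu^2(d_1''+4d_1+8z_1d_0).$$
Up to $O(r^3)$, the coefficient in $R_3$ is $\nu z_1'+d_0$. Since $\nu\ell=\beta_0$ and $\alpha_0\ell=\nu$, all four expressions vanish when $x_0,y_0,d_0$ are replaced by their leading terms (9). This proves (8). ∎

### 4.2 Slow modulation

**Lemma 5.** *Let $\chi=0$, or let $\chi=1$ and $\rho=1/2$. Fix $\delta_{\max}>0$. For large $h_0$, an admissible input steers $S(h_0)$ to some $S(h_1)$ with $\frac38h_0\le h_1\le\frac58h_0$. It takes time at most $Kh_0^{2-\chi/4}$ and keeps $|\delta|\le\delta_{\max}$.*

*Proof.* Use the family of Lemma 3 if $\chi=0$, and that of Lemma 4 if $\chi=1$. We define an exact trajectory, bound its inputs, and then bound its duration.

*Step 1: the trajectory.* Let $\eta,r_0\in(0,1)$ be small constants, to be fixed in that order. Put
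$$r_*=r_0(\eta/h_0)^{\chi/4},\qquad t_r=r_*h_0^2/\eta .$$
Take $h_0$ so large that $h_0\ge1/\eta$ and $t_r\ge1$. The amplitude $r(t)$ rises from $0$ to $r_*$ as $r_*\phi(t/t_r)$. It is then held for a time determined in Step 3, and lowered symmetrically.

Evaluate the profile at $(\theta(t),r(t),\varepsilon(t))$, where $\varepsilon=\bar u/\lambda(t)^2$, and set
$$H=\lambda(x,y,z),\qquad\delta=d,\qquad u_3=\bar u+(1-\chi)\frac\eta{h_0}\sin d .$$
Starting from $\theta=0$ and $\lambda=h_0$, let
$$\dot\theta=\lambda\Omega(r),\qquad (z_0-\varepsilon z_1)\dot\lambda=-\lambda^2R_3-\lambda\dot r\,\partial_rz-(u_3-\bar u)\sin d. \tag{10}$$
Since $\lambda\dot\varepsilon=-2\varepsilon\dot\lambda$, the second equation is exactly the $H_z$ equation of (1). The other three equations of (1) hold if we define
$$
\begin{aligned}
u_1&=\lambda^2R_1+\dot\lambda(x_0-\varepsilon x_1)+\lambda\dot r\,\partial_rx,\\
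u_2\cos d&=\lambda^2R_2+\dot\lambda(y_0-\varepsilon y_1)+\lambda\dot r\,\partial_ry,\\
u_4&=\lambda^2R_4+A\Big[\dot\lambda\Omega(d_0'-\varepsilon d_1')+\lambda\dot r\,\partial_r(\Omega d')+\frac d{dt}\big(\dot r\,\partial_rd+\dot\varepsilon d_1\big)\Big].
\end{aligned}\tag{11}
$$
For small $r_0$ and large $h_0$, both $z_0-\varepsilon z_1$ and $\cos d$ exceed $1/2$. At the two ends of the maneuver, $r$ vanishes with all its derivatives. There the state is a flat spin and $u=u^0$.

*Step 2: admissibility.* We work while $h_0/4\le\lambda\le2h_0$. Step 3 shows that this holds throughout.

Write $f\prec a$ if $|d^kf/dt^k|\le K_k\,a\,h_0^k$ for every $k\ge0$, with $K_k$ independent of $\eta$, $r_0$ and $h_0$. This relation respects sums and products. By construction,
$$r\prec r_*,\qquad\dot r\prec\eta h_0^{-2}.$$
In the time $h_0t$, (10) is a system for $(\theta,\lambda/h_0)$ whose right side has uniformly bounded derivatives of each order. Hence $\lambda\prec h_0$ and $1/\lambda\prec1/h_0$. Likewise, every smooth function of $(\theta,r,\varepsilon)$ that is periodic in $\theta$ is $\prec1$.

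We have $\lambda^2\varepsilon=\bar u$ and $\lambda^2\varepsilon^2\prec h_0^{-2}\le\eta/h_0$. So (8) and (10) give
$$\dot\lambda\prec\chi r_*^3+\eta/h_0,\qquad \dot\varepsilon\prec h_0^{-3}. \tag{12}$$
The factors multiplying $\dot\lambda$ in (11) vanish at $r=0$, so they are $\prec r_*$. Also $\chi r_*^4\le\eta/h_0$. Every term in (11) is therefore $\prec\eta/h_0$, and
$$|u-u^0|\le K\eta/h_0,\qquad|\dot u|\le K\eta. \tag{13}$$
Fix $\eta$ so that (M2) applies.

*Step 3: duration.* By (12), during either ramp $\lambda$ changes by at most
$$Kt_r(\chi r_*^3+\eta/h_0)\le2Kr_0h_0 .$$
Fix $r_0$ so that this is at most $h_0/8$, and so that $|d|\le\delta_{\max}$. From here on, constants may depend on $\eta$ and $r_0$.

During the hold, (4) and (10) give
$$\frac d{d\theta}\frac{|H|^2}2=\frac1{\Omega(r_*)}\big(xu_1+yu_2\cos d-zu_3\sin d\big).$$
For $\chi=0$, the bracket equals
$$-\bar u\sin d_0-(\eta/h_0)\sin^2d_0+O(h_0^{-2}).$$
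By Lemma 3, its mean over a cycle is at most $-c/h_0$.

For $\chi=1$, (13) shows that the bracket equals
$$-\bar u\,z_0\sin d_0+O(h_0^{-5/4}).$$
By Lemma 4, its mean is at most $-ch_0^{-3/4}$.

In both cases a full cycle lowers $|H|^2$ by at least $ch_0^{-1+\chi/4}$ and lasts at most $K/h_0$. Within a cycle $|H|^2$ varies by $O(1)$, and $|H|=\lambda(1+O(h_0^{-2}))$. So $\lambda$ stays below $2h_0$ and reaches $h_0/2$ within time $Kh_0^{2-\chi/4}$.

End the hold at that moment. The second ramp keeps $\lambda$ in $[\frac38h_0,\frac58h_0]$. Each ramp lasts $t_r\le Kh_0^{2-\chi/4}$. ∎

**Theorem 3.** *For large $h$,*
$$ch^{7/4}\le T^*(h)\le Kh^2 .$$
*If $\rho$ is irrational or a ratio of odd integers, then $\log T^*(h)/\log h\to2$. If $\rho=1/2$, then*
$$ch^{7/4}\le T^*(h)\le Kh^{7/4}.$$
*The upper bounds remain valid under any fixed swivel limit $|\delta|\le\delta_{\max}$, with $K$ depending on $\delta_{\max}>0$.*

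*Proof.* Apply Lemma 5 repeatedly, until the momentum falls below the threshold of that lemma. Each stage multiplies the momentum by at most $5/8$, so the durations sum to at most $Kh^{2-\chi/4}$. Finish with the maneuver of Theorem 1. It takes bounded time, and its swivel angle is at most its parameter $\eta$, which can be taken below $\delta_{\max}$. The lower bounds are cases 1 and 3 of Theorem 2. ∎

**Remark 4.** The inertia $J_{xx}:J_{yy}:J_{zz}=4:4:5$ has $\rho=1/2$. Inertias arbitrarily close to it have irrational $\rho$. The growth exponent of the least recovery time is therefore discontinuous in the inertia.

## 5. Discussion

The results are asymptotic, and their constants have not been computed. Two scales indicate where the mechanisms begin for the vehicle of [1]. Even at full differential thrust, (1) shows that $\delta=30$ degrees cannot be held in a pure yaw spin above about 23 rad/s. The swivel frequency, $0.91\,\omega_z$, exceeds the motor corner frequency above about 73 rad/s. Both rates are far above those of the flight tests in [1].

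The bounds thus limit what a global convergence theorem for this model can promise. They do not conflict with the reported performance near hover. Aerodynamic damping, which the model omits, would also slow a real vehicle.

Raj et al. suggest making $J_{zz}-J_{yy}$ small so that the inertia is nearly constant. Remark 2 gives a second reason for that choice. Equality removes the centrifugal spring and restores linear recovery time.

## 6. Conclusion and Future work

In the drag-free model with bounded, lagged rotors and $J_{xx}\le J_{yy}<J_{zz}$, no controller stops a fast flat spin in linear time. Pure yaw recovery under the original thrust rule has exponent 3. Flapping the wings and varying the thrust in phase lowers it to 2, which is optimal for almost every inertia. When the swivel frequency is twice the nutation frequency, a small wobble at constant mean rotor thrust attains 7/4. No inertia in this class does better.

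Three questions remain. We do not know whether the logarithm in Theorem 2 is necessary. For $\rho=p/q$ in lowest terms with $p+q\ge5$ odd, we have only placed the exponent between $2-1/(p+q-1)$ and $2$. Finally, the maneuvers of Sec. 4 are open loop, and feedback laws with the same recovery times remain to be designed.
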